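\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\UCBGT}{\textsc{ucb-gt}}

\title{A Short Regret Analysis of Online Learning with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret guarantee for \UCBGT, the algorithm of Cortes, DeSalvo, Gentile, Mohri and Yang for stochastic online learning with abstention. The original analysis counts, for every pair of experts, the losses that the algorithm fills in without seeing a label. We observe instead that a value recorded at round $s$ has bias $\widetilde O(1/\sqrt{s})$, whichever expert was selected. The guarantee then follows from one tail bound and two uses of $\sum_{k\le n}k^{-1/2}\le 2\sqrt n$. The proof also gives absolute constants and a better dependence on the gaps.
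\end{abstract}

\section{Introduction}

In online learning with abstention, a learner may decline to classify a point and pay a fee. The label then stays hidden, and so do the losses of the experts that would have predicted. This is an instance of learning with feedback graphs \citep{MS11}, with the added difficulty that the graph and the losses depend on the same point. Averaging the losses that happen to be visible can therefore give biased estimates.

\citet{CDGMY18} designed \UCBGT\ to address this difficulty. The algorithm lets one expert update another if past inputs suggest that the first rarely hides the loss of the second, and it replaces any hidden loss by zero. Their main result, Theorem~4 of that paper, shows that it satisfies a clique-covering bound of the kind that \citet{CKLB12} obtained for unbiased observations.

The only earlier proof that we know is the original one, which has two stages. The first analyzes an unbiased algorithm, by conditioning on the graphs and splitting the plays of each expert into several events. The second compares the estimates of \UCBGT\ with unbiased ones, divides the difference among the other $K-1$ experts, and bounds each share through the last time the corresponding edge was used.

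Our contribution is a direct proof, with no auxiliary estimator, no conditioning on the graphs, and no division of the error among experts. Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:alg} states the algorithm and the guarantee, in a form somewhat stronger than the original. Section~\ref{sec:bias} explains the idea, and why the original count does not give constants independent of $K$. Appendix~\ref{app:related} discusses the origin of the ingredients. Appendix~\ref{app:proof} contains the whole proof, which relies only on Hoeffding's lemma and Markov's inequality.

\section{Learning Problem}
\label{sec:problem}

There are $K\ge2$ experts $\xi_i=(h_i,r_i)$, each a pair of real-valued functions on an input space $\mathcal X$. On input $x$, expert $i$ abstains if $r_i(x)\le0$ and otherwise predicts with $h_i(x)$. Its loss on $z=(x,y)$ is
\[
L(\xi_i,z)=\ell(y,h_i(x))\,1_{r_i(x)>0}+c\,1_{r_i(x)\le0},
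\]
where the prediction loss $\ell$ and the abstention cost $c$ lie in $[0,1]$.

The points $z_s=(x_s,y_s)$ are i.i.d. At round $s$, the learner sees $x_s$ and selects an expert $I_s$. It sees $y_s$ only if that expert predicts. We write $\mu_i=\E[L(\xi_i,z_1)]$, $\mu^*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu^*$, and we let $\E_s$ denote expectation given $z_1,\dots,z_{s-1}$. For the algorithm below, $I_s$ is a function of these earlier points, so the regret is
\[
R_T=\E\Big[\sum_{s=1}^T L(\xi_{I_s},z_s)\Big]-T\mu^*
=\E\Big[\sum_{s=1}^T\Delta_{I_s}\Big].
\]

\section{Stochastic setting}

\subsection{UCB-GT algorithm}
\label{sec:alg}

Selecting $j$ hides the loss of $i$ on the region $B_{j,i}=\{x: r_j(x)\le0<r_i(x)\}$. Let $p_{j,i}$ be the probability of this region and $\hat p^{\,m}_{j,i}$ its empirical frequency among $x_1,\dots,x_m$.

The algorithm records values for each expert. Let $U_{i,t}\subseteq[t]$ be the set of rounds up to $t$ at which it records one for expert $i$. Let $\hat\mu_{i,t}$ be the average of these values, and put
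\[
Q_{i,t}=|U_{i,t}|,\qquad S_{i,t}=\sqrt{\frac{5\log t}{Q_{i,t}}}.
\]
Round $s$ of \UCBGT\ proceeds as follows.
\begin{enumerate}
\item Select an expert $I_s$ minimizing $\hat\mu_{i,s-1}-S_{i,s-1}$.
\item Form the graph $G_s$ with out-neighborhoods
\[
N_s(j)=\{i:\hat p^{\,s-1}_{j,i}\le\gamma_{i,s-1}\},\qquad
\gamma_{i,s-1}=\frac{\sqrt{5\,Q_{i,s-1}\log s}}{(K-1)(s-1)}.
\]
\item For each $i\in N_s(I_s)$, record $Y_{i,s}=L(\xi_i,z_s)\,1_{x_s\notin B_{I_s,i}}$.
\end{enumerate}
When $Q_{i,t}=0$, we set $\hat\mu_{i,t}=0$ and $S_{i,t}=\infty$. Ties are broken by any fixed rule. Step~2 is undefined for $s=1$, and we allow $G_1$ to be any fixed graph with all self-loops. The later graphs have all self-loops because $B_{i,i}=\emptyset$.

A \emph{shared admissible covering} is a family $\cC$ of sets with union $[K]$ such that $i\in N_s(j)$ for all $C\in\cC$, all $i,j\in C$ and all $s\in[T]$. The set $\cF$ of these coverings is random, and it always contains the covering by singletons. Let $\Delta_C$ be the smallest positive gap in $C$, with $\Delta_C=\infty$ if there is none.

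\begin{theorem}
\label{th:main}
For all $K\ge2$ and $T\ge1$, the regret of \UCBGT\ satisfies
\[
R_T\le 640\log(T)\;\E\Big[\min_{\cC\in\cF}\sum_{C\in\cC}\frac1{\Delta_C}\Big]+2K+1 .
\]
In particular, with an absolute implied constant,
\begin{equation}
\label{eq:original}
R_T=O\Big(\E\Big[\min_{\cC\in\cF}\sum_{C\in\cC}
\frac{\max_{j\in C}\Delta_j}{\min_{j\in C}\Delta_j^2}\log(T)+K\Big]\Big).
\end{equation}
\end{theorem}

Bound \eqref{eq:original} is Theorem~4 of \citet{CDGMY18}. It follows from the first bound because $1/\Delta_C\le\max_{j\in C}\Delta_j/\Delta_C^2$. For a set containing an optimal expert, this comparison is valid whether the ratio in \eqref{eq:original} is read as infinite or is computed over the suboptimal experts only.

\subsection{Bias problem}
\label{sec:bias}

The proof rests on the following observation. Given the past, the value $Y_{i,s}$ underestimates $\mu_i$ on average by at most $p_{I_s,i}$. It is recorded only if the empirical estimate of that probability is $\widetilde O(1/\sqrt s)$. The estimate is itself accurate to $\widetilde O(1/\sqrt s)$, since it needs no labels and thus uses every past input. Finally, for any finite set $U$ of positive integers,
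\begin{equation}
\label{eq:sum}
\sum_{s\in U}\frac1{\sqrt s}\le\sum_{k=1}^{|U|}\frac1{\sqrt k}\le2\sqrt{|U|}.
\end{equation}
Hence, however the updates of an expert are scheduled, their average bias is at most a constant times the radius $S_{i,t}$.

The original proof instead counts the inserted zeros on each sample path. This bounds their effect on $\hat\mu_{i,t}$ by $S_{i,t}+(K-1)/Q_{i,t}$, and the second term is then absorbed into a constant multiple of the first. In a bound valid on every path, that constant must grow with $K$.

To see this, let the inputs be uniform on $[K-1]$, let $c>0$, and let every prediction have loss $1$. Expert $j<K$ abstains only at $x=j$, and expert $K$ never abstains. Take $G_1$ complete and break ties toward the smallest index. On the inputs $x_s=s$, induction shows that round $s$ selects expert $s$, records $c$ for it, and records $0$ for every other expert. At $t=K-1$, the inserted zeros have lowered the estimate of expert $K$ from $1$ to $0$, while $S_{K,t}\to0$ as $K\to\infty$. Such paths are unlikely, and working with conditional means lets us disregard them.

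\section{Conclusion}

The guarantee of \UCBGT\ follows from the usual optimism argument once the bias is measured one round at a time. This view also shows that the factor $K-1$ in the threshold, which the pairwise count required, can be dropped from the algorithm (Remark~\ref{rem:variants}).

\appendix

\section{Further Related Work}
\label{app:related}

The algorithm and the shared coverings are due to \citet{CDGMY18}, as is the observation that inserting zeros preserves optimism. The closest later work is that of \citet{CDGMZ20}, who treat general feedback graphs that depend on the losses, with a different algorithm that also estimates how often an observation is missing. The idea of controlling bias through such probabilities belongs to these two papers. Our contribution is the round-by-round bound \eqref{eq:bias} for \UCBGT\ and its use in place of the pairwise count. \citet{CDGMY19} approach abstention through sleeping experts, again with a different algorithm. \citet{CLM26} analyze feedback graphs with a uniform bias $\varepsilon$, at an additional cost of order $\varepsilon T$.

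The other ingredients are standard. Lemma~\ref{lem:tail} is the exponential-moment argument of \citet{H63} and \citet{A67}. The optimism inequality is that of \citet{ACF02}, and counting plays within a clique comes from \citet{CKLB12}. The separation of a concentration step from a deterministic count is common in this area; see \citet{K25} for an exposition. \citet{LTW20} use it for unbiased observations on a fixed graph. They obtain a sum of inverse gaps over an independent set, with one more logarithmic factor.

\section{Proofs for the stochastic setting}
\label{app:proof}

\subsection{Tail bound}

Hoeffding's lemma \citep{H63} states that $\E[e^{\lambda(Y-\E Y)}]\le e^{\lambda^2/8}$ for every random variable $Y\in[0,1]$ and every real $\lambda$.

\begin{lemma}
\label{lem:tail}
Let $t\ge2$. For $s\in[t]$, let $Y_s\in[0,1]$ be a function of $z_1,\dots,z_s$. Let $U\subseteq[t]$ be a random set such that $1_{s\in U}$ is a function of $z_1,\dots,z_{s-1}$. Then, with probability at least $1-2t^{-9}$,
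\[
\Big|\sum_{s\in U}(Y_s-\E_sY_s)\Big|\le\sqrt{5|U|\log t}.
\]
\end{lemma}

\begin{proof}
Call the sum $M$; it vanishes if $U$ is empty. Applying Hoeffding's lemma conditionally at $s=t,t-1,\dots,1$ gives $\E[e^{\lambda M-\lambda^2|U|/8}]\le1$. Fix $n\in[t]$ and a sign, and take $\lambda=\pm4\sqrt{5\log(t)/n}$. On the event that $|U|=n$ and $\pm M>\sqrt{5n\log t}$, the exponent exceeds $20\log t-10\log t$. By Markov's inequality, this event has probability at most $t^{-10}$. Sum over $n$ and the two signs.
\end{proof}

\subsection{Regret of UCB-GT}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $A=320\log T$, and call a round $s\in[T]$ \emph{regular} if
\[
Q_{I_s,s-1}\,\Delta_{I_s}^2\le A .
\]

\emph{Almost all rounds are regular.}
Fix $t$ with $K\le t<T$, and let $a=\sqrt{5\log t}\ge1$. Apply Lemma~\ref{lem:tail} to the values $Y_{i,s}$ with $U=U_{i,t}$, for each $i$. This is allowed because $I_s$ and $G_s$ are functions of $z_1,\dots,z_{s-1}$. Apply it also to the indicators $1_{x_s\in B_{j,i}}$ with $U=[m]$, for all $i,j$ and $1\le m<t$. These are $K+K^2(t-1)\le t^3$ applications. Thus, with probability at least $1-2t^{-6}$, for all such $i,j,m$,
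\begin{equation}
\label{eq:event}
\Big|\sum_{s\in U_{i,t}}(Y_{i,s}-\E_sY_{i,s})\Big|\le a\sqrt{Q_{i,t}}
\qquad\text{and}\qquad
p_{j,i}\le\hat p^{\,m}_{j,i}+\frac a{\sqrt m}.
\end{equation}
We show that round $t+1$ is regular whenever \eqref{eq:event} holds.

Let $s\in U_{i,t}$. If $s\ge2$, then $\hat p^{\,s-1}_{I_s,i}\le\gamma_{i,s-1}\le a/\sqrt{s-1}$, because $Q_{i,s-1}\le s-1$. Hence $p_{I_s,i}\le2a/\sqrt{s-1}\le3a/\sqrt s$. If $s=1$, then $p_{I_s,i}\le 1\le3a$. In both cases,
\begin{equation}
\label{eq:bias}
0\le\mu_i-\E_sY_{i,s}
=\E_s\big[L(\xi_i,z_s)\,1_{x_s\in B_{I_s,i}}\big]
\le p_{I_s,i}\le\frac{3a}{\sqrt s}.
\end{equation}
By \eqref{eq:sum}, these biases add up to at most $6a\sqrt{Q_{i,t}}$ over $U_{i,t}$. Combining this with \eqref{eq:event} and dividing by $Q_{i,t}$ gives
\[
\mu_i-8S_{i,t}\le\hat\mu_{i,t}-S_{i,t}\le\mu_i ,
\]
which also holds trivially when $Q_{i,t}=0$. Since $I_{t+1}$ minimizes the middle expression, $\mu_{I_{t+1}}-8S_{I_{t+1},t}\le\mu^*$. It follows that $Q_{I_{t+1},t}\,\Delta_{I_{t+1}}^2\le64a^2\le A$, as claimed.

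Allowing for the first $K$ rounds, the expected number of irregular rounds is at most $K+\sum_{t\ge2}2t^{-6}\le K+1$. Each of them contributes at most $1$ to $\sum_s\Delta_{I_s}$.

\emph{Regular rounds cost little.}
Fix a realization of $z_1,\dots,z_T$ and any $\cC\in\cF$. By keeping one set for each expert, we may assume $|\cC|\le K$. For $C\in\cC$, let $s_0<\dots<s_n$ be the regular rounds, if any, at which a suboptimal expert of $C$ is selected. Each of these rounds updates all of $C$, so $Q_{I_{s_k},s_k-1}\ge k$, and regularity gives $k\Delta_{I_{s_k}}^2\le A$. In particular, $n\le A/\Delta_C^2$. By \eqref{eq:sum} again,
\[
\sum_{k=0}^n\Delta_{I_{s_k}}
\le1+\sum_{k=1}^n\sqrt{\frac Ak}
\le1+2\sqrt{An}
\le1+\frac{2A}{\Delta_C}.
\]
On every realization, the regular rounds therefore contribute at most
\[
K+2A\min_{\cC\in\cF}\sum_{C\in\cC}\frac1{\Delta_C}.
\]
Taking expectations and adding $K+1$ for the irregular rounds proves the theorem.
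\end{proof}

\begin{remark}
\label{rem:variants}
The proof uses only that $\gamma_{i,s-1}$ is a function of $z_1,\dots,z_{s-1}$ lying between $0$ and $\sqrt{5\log(s)/(s-1)}$. Theorem~\ref{th:main} thus holds for every such threshold. The largest one is at least $K-1$ times the original.

The proof also covers the unbiased algorithm \textsc{ucb-nt}, which records the true loss $Y_{i,s}=L(\xi_i,z_s)$ along any graphs with self-loops that are determined by the past. There $\mu_i-\E_sY_{i,s}=0$ replaces \eqref{eq:bias}, and the rest is unchanged. This recovers Theorem~3 of \citet{CDGMY18}.
\end{remark}

\end{document}
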